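\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\PE}{\mathcal{P}_{\mathrm E}}
\newcommand{\PR}{\mathcal{P}_{\mathrm R}}
\newcommand{\PC}{\mathcal{P}_{\mathrm C}}
\newcommand{\cR}{c_{\mathrm R}}

\title{Trajectory Planning With Estimated Gaussian Moments:\\
A Short Proof of a Corrected Safety Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trajectory planning among polyhedral obstacles whose faces have
nondegenerate Gaussian coefficients, with moments estimated from samples.
Lefkopoulos and Kamgarpour state that a solution of their robustified program
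is safe with confidence $1-2\beta NN_o$, for horizon $N$ and $N_o$ obstacles.
We show that this is false in general: the probability of an unsafe solution
can be arbitrarily close to one. We replace their two concentration radii by
one calibrated multiplier and prove the stated confidence for the resulting
program, for every sample size at which the sample covariance is invertible.
The proof consists of one identity and a union bound. The same identity proves
the guarantee for the unmodified program in two cases: for a plan fixed before
sampling, and for optimized plans when $\beta$ is small enough and the sample
size is then large enough. Under compactness and strict feasibility
assumptions, the solutions of both programs converge to the solution set of
the exact moment problem.
\end{abstract}

\noindent\emph{Key words:} Chance constraints; trajectory planning; pivotal
statistics; simultaneous confidence bounds.

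\section{Introduction}\label{sec:intro}
An autonomous vehicle usually learns about the obstacles around it from data.
Its planner then faces two kinds of randomness: that of the obstacles, and that
of the samples used to describe them. The second kind is delicate, because the
trajectory is selected using those same samples. An optimizer is drawn to the
places where the samples happen to understate the danger, and a safety
certificate has to remain valid there.

For Gaussian uncertainty with \emph{known} moments, a linear chance constraint
is a second-order cone constraint. Calafiore and El Ghaoui~\cite{CE} give this
reformulation and also treat uncertain moments. Jha et al.~\cite{Jha} combine
it with a mixed-integer encoding of obstacle avoidance.

Lefkopoulos and Kamgarpour~\cite{LK}, extending~\cite{LK19}, consider
\emph{estimated} moments. They tighten each cone constraint by a Hotelling
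radius for the mean and a chi-squared radius for the variance. Their main
result~\cite[Theorem~9]{LK}, derived through four lemmas, asserts safety with
confidence $1-2\beta NN_o$ and convergence to the exact moment solution. Ren et
al.~\cite{RAK} reduce the mean radius and extend the statement to Gaussian
mixtures. Both arguments use a variance bound that holds for one fixed state,
and both take a union bound over the selected faces only. At an optimizer,
however, the state and the selected faces depend on the samples.

Statistics has a classical remedy for such dependence. Scheff\'e~\cite{Sch} and
Roy and Bose~\cite{RB} obtain simultaneous confidence bounds by maximizing a
pivot over all linear combinations. We apply their device to the pivot behind
one-sided normal tolerance limits~\cite{JW}. This treats the mean and the
variance together, so that neither needs a concentration inequality.
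Guarantees that hold simultaneously over decisions are also central to
data-driven robust optimization~\cite{BGK}.

We do not prove~\cite[Theorem~9]{LK} as printed, because it is false. What we
prove, for nondegenerate Gaussian faces and invertible sample covariances, is
the following.
\begin{enumerate}
\item The safety assertion fails through the choice of the face and,
separately, through the choice of the state (Examples~\ref{ex:faces}
and~\ref{ex:state}).
\item After the tightening is recalibrated, the assertion holds with the same
confidence and no further hypotheses, simultaneously for all feasible plans
(Theorem~\ref{thm:main}).
\item The convergence assertion holds for both programs under compactness and
strict feasibility (Theorem~\ref{thm:conv}). It can fail without the latter
(Remark~\ref{rem:slater}).
\item For the unmodified program, the safety assertion holds for a plan fixed
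before sampling, with the better confidence $1-\beta$. It holds for optimized
plans if $\beta$ is small enough and the sample size is then large enough
(Theorem~\ref{thm:orig}).
\end{enumerate}

Section~\ref{sec:problem} sets up the programs. Section~\ref{sec:approach}
contains the counterexamples and the corrected theorem, whose proof
(Sections~\ref{sec:pivot} and~\ref{sec:calibrate}) can be read without the
examples. Section~\ref{sec:orig} returns to the program of~\cite{LK}, and
Section~\ref{sec:conclusion} sums up.

\subsection*{Notation}
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$,
and $e_1$ is the first coordinate vector. For $x\in\R^{n_x}$ we write
$\tilde x=[x^\top,1]^\top\in\R^n$, where $n=n_x+1$. The standard normal
distribution function is $\Psi$. The $p$-quantile of a random variable $X$ is
$\inf\{c:\Pr(X\le c)\ge p\}$. For the chi-squared and Hotelling distributions
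it is written $\chi^2_{k,p}$ and $T^2_{n,m}(p)$. Statements of~\cite{LK} are
numbered as in its arXiv version.

\section{Problem Statement}\label{sec:problem}
The state follows $x_{t+1}=A_tx_t+B_tu_t$ from a given $x_0\in\R^{n_x}$. The
input $\bm u=(u_0,\dots,u_{N-1})$ lies in a convex set $\bm{\mathcal U}$ and has
a real-valued convex cost $J(\bm u)$. Obstacle $j\in\{1,\dots,N_o\}$ has $F_j$
faces, and at time $t\in\{1,\dots,N\}$ it occupies
\[
 \mathcal O^t_j=\{x:(d^t_{ij})^\top\tilde x\le0\text{ for }i=1,\dots,F_j\}.
\]
We call $\bm u$ \emph{safe} if
\begin{equation}\label{eq:safe}
 \Pr\bigl(x_t\notin\mathcal O^t_j\text{ for all }t,j\bigr)\ge1-\epsilon .
\end{equation}
In~\eqref{eq:safe} the input is held fixed and only the obstacles are random.
The planning problem is to minimize $J$ over the safe inputs in
$\bm{\mathcal U}$. As in~\cite{LK}, we take $0<\epsilon/(NN_o)<1/2$. The
confidence parameter satisfies $0<\beta<1/2$, since otherwise the guarantee is
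vacuous.

\begin{assum}\label{ass:gauss}
For every $t,j,i$ we have $d^t_{ij}\sim\Gauss(\mu^t_{ij},\Sigma^t_{ij})$ with
$\Sigma^t_{ij}\succ0$, and we observe $N_s>n$ independent copies of $d^t_{ij}$.
\end{assum}

These are the hypotheses of~\cite{LK}, because a Gaussian sample covariance is
almost surely positive definite exactly when $\Sigma\succ0$ and $N_s>n$.
Different faces, and their samples, may be dependent. We drop the indices when
discussing one face.

\subsection{Exact moment formulation}
Put $\kappa=\Psi^{-1}(1-\epsilon/(NN_o))>0$ and
$\sigma(v)=\sqrt{v^\top\Sigma v}$. For $v\neq0$ we have
$\Pr(d^\top v\le0)=\Psi(-\mu^\top v/\sigma(v))$, which is at most
$\epsilon/(NN_o)$ exactly when
\begin{equation}\label{eq:E}
 \kappa\,\sigma(v)\le\mu^\top v. \tag{E}
\end{equation}
A \emph{plan} is an input $\bm u\in\bm{\mathcal U}$ together with one selected
face for each pair $(t,j)$. It is safe if its input is. The exact moment problem
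$\PE$ minimizes $J$ over the plans whose selected faces satisfy~\eqref{eq:E} at
$v=\tilde x_t$. A collision at $(t,j)$ requires $d^\top\tilde x_t\le0$ for the
selected face. Summing over the $NN_o$ pairs shows that
\begin{equation}\label{eq:boole}
 \text{every plan feasible for }\PE\text{ is safe.}
\end{equation}
In~\cite{LK} the selection is encoded by binary variables, with a Big-M constant
that makes the constraints of unselected faces vacuous. We simply omit those
constraints.

\subsection{Moments robust formulation}
Let $\hat\mu$ be the sample mean of a face and $\hat\Sigma$ its sample
covariance, with divisor $m=N_s-1$. Put
$\hat\sigma(v)=\sqrt{v^\top\hat\Sigma v}$ and
\[
 \tau=\sqrt{\frac{T^2_{n,m}(1-\beta)}{N_s}},\qquad
 r_1=\tau\sqrt{\lambda_{\max}(\hat\Sigma)},\qquad
 r_2=\max_{p\in\{\beta/2,\,1-\beta/2\}}\Bigl|1-\frac{m}{\chi^2_{m,p}}\Bigr|.
\]
The program of~\cite{LK}, which we call $\PR$, replaces~\eqref{eq:E} by
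\begin{equation}\label{eq:R}
 \kappa\sqrt{1+r_2}\,\hat\sigma(v)+r_1\|v\|\le\hat\mu^\top v. \tag{R}
\end{equation}
Theorem~9 of~\cite{LK} asserts that a solution of $\PR$ is safe with probability
at least $1-2\beta NN_o$, and that it converges to the solution of $\PE$ as
$N_s\to\infty$. A sampled program may be infeasible. It then returns no plan,
which we do not count as a safety failure.

We will use the standardized estimates
\begin{equation}\label{eq:standard}
 g=\Sigma^{-1/2}(\hat\mu-\mu),\qquad S=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}.
\end{equation}
They are the sample mean and covariance of $N_s$ independent $\Gauss(0,I_n)$
vectors. In particular, they are independent, and their joint law depends only
on $n$ and $N_s$.

\section{Calibrated Multiplier Approach}\label{sec:approach}
Two examples show why~\eqref{eq:R} has to be changed. In both, $N=N_o=1$ and
$x_1=u_0=:x$, so the asserted failure probability is at most $2\beta$. In both,
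$\bm{\mathcal U}$ is compact, so $\PR$ has a solution whenever it is feasible.

\begin{exmp}[Choosing the face]\label{ex:faces}
Fix any $N_s\ge4$ and $\epsilon,\beta\in(0,1/2)$. Let $\bm{\mathcal U}$ be the
disc $\|x\|\le2$ in $\R^2$, and let $J=\|x\|^2$. Take $F\ge3$ equally spaced unit
vectors $a_i$ and faces
\[
 d_i\sim\Gauss\bigl([a_i^\top,-1]^\top,\eta^2I_3\bigr),\qquad i=1,\dots,F,
\]
which are independent and independently sampled. At $v=\tilde a_i$ we have
$\mu_i^\top v=0$. After division by $\eta$, condition~\eqref{eq:R} for face $i$
therefore reads
\[
 \kappa\sqrt{(1+r_2)\,v^\top Sv}+\tau\sqrt{\lambda_{\max}(S)}\,\|v\|\le g^\top v.
\]
This event has a probability $p>0$, because $g^\top v$ is a nondegenerate
Gaussian independent of $S$. By rotation invariance, $p$ does not depend on $i$,
$F$ or $\eta$. With probability at least $1-(1-p)^F$, some $a_i$ is thus feasible
for $\PR$, and then all solutions lie in the closed unit disc.

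Now let $\|x\|\le1$. Each $d_i^\top\tilde x$ has nonpositive mean and variance at
most $2\eta^2$. For all $i$, except possibly one maximizing $a_i^\top x$, the mean
is at most $\cos(\pi/F)-1$. Hence
\[
 \Pr(x\notin\mathcal O)\le\frac12+
 F\,\Psi\Bigl(-\frac{1-\cos(\pi/F)}{\sqrt2\,\eta}\Bigr).
\]
For small $\eta$ this is below $1-\epsilon$, so the whole unit disc is unsafe,
while each $2a_i$ satisfies~\eqref{eq:E} strictly for face $i$. Take $F$ large and
then $\eta$ small. With probability arbitrarily close to one, $\PR$ has solutions
and all of them are unsafe.
\end{exmp}

\begin{exmp}[Choosing the state]\label{ex:state}
Fix $\beta$, and let $n\ge3$ and $N_s=n+1$. Take one face
$d\sim\Gauss(2\kappa e_1,I_n)$, the input set $\|x\|\le L$ with $L\ge1$, and
$J=e_1^\top x$. Safety is now equivalent to~\eqref{eq:E}, that is, to
$\|\tilde x\|\le2e_1^\top x$. The point $e_1$ satisfies this strictly, and every
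safe point costs more than $1/2$.

Let $\hat v$ minimize $\hat\sigma$ over the vectors $[1/2,y^\top,1]^\top$ with
$y\in\R^{n-2}$. This is a least-squares regression of $n+1$ independent Gaussian
responses of variance $5/4$ on an intercept and $n-2$ regressors that are
independent of the responses. Its residual sum of squares is therefore
$n\hat\sigma(\hat v)^2=\frac54Z$ with $Z\sim\chi^2_2$. Since
$\mu^\top\hat v=\kappa$, condition~\eqref{eq:R} at $\hat v$ reads
\[
 \sqrt{\frac{5(1+r_2)Z}{4n}}+\frac{r_1\|\hat v\|-g^\top\hat v}{\kappa}\le1 .
\]
The law of $(Z,r_1,\hat v,g)$ does not depend on $\kappa$ or $L$. Let
$L\to\infty$ and $\epsilon\to0$, so that $\kappa\to\infty$. The probability that
$\hat v$ gives a feasible point of $\PR$ tends to
\[
 \Pr\Bigl(Z<\frac{4n}{5(1+r_2)}\Bigr)=1-\exp\Bigl(-\frac{2n}{5(1+r_2)}\Bigr).
\]
Whenever it does give one, all solutions cost at most $1/2$ and are unsafe. As
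$n\to\infty$ we have $r_2\to0$, so the failure probability again comes
arbitrarily close to one.
\end{exmp}

The examples use extreme parameters and say nothing against the simulations
in~\cite{LK}. They do show that the tightening must depend on the number of
faces, and that counting all faces in the union bound would not by itself repair
the theorem.

\subsection{A pivot for the chance constraint}\label{sec:pivot}
For $v\ne0$, consider the multiplier of $\hat\sigma(v)$ at which the sampled
constraint has the same slack as the exact one, and its largest value:
\[
 Q(v)=\frac{\kappa\,\sigma(v)+(\hat\mu-\mu)^\top v}{\hat\sigma(v)},\qquad
 Q^*=\max_{v\ne0}Q(v).
\]
By definition,
\begin{equation}\label{eq:identity}
 \mu^\top v-\kappa\,\sigma(v)=\hat\mu^\top v-Q(v)\,\hat\sigma(v).
\end{equation}

\begin{lem}\label{lem:pivot}
Under Assumption~\ref{ass:gauss}, $Q^*$ is almost surely finite and positive,
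and its law depends only on $n$, $N_s$ and $\kappa$.
\end{lem}

\begin{proof}
Substituting $w=\Sigma^{1/2}v/\sigma(v)$ and using~\eqref{eq:standard} gives
\begin{equation}\label{eq:pivot}
 Q^*=\max_{\|w\|=1}\frac{\kappa+g^\top w}{\sqrt{w^\top Sw}} .
\end{equation}
This is a function of $\kappa$ and $(g,S)$. It is finite since $S\succ0$, and
positive since we may take $g^\top w\ge0$.
\end{proof}

\subsection{Calibrating the chance constraints}\label{sec:calibrate}
Let $c_j$ be the $(1-2\beta/F_j)$-quantile of $Q^*$. By Lemma~\ref{lem:pivot}, it
is a positive constant that involves neither the data nor the unknown moments,
just like the quantiles in~\eqref{eq:R}. Define $\PC$ by replacing~\eqref{eq:E},
for the faces of obstacle $j$, by
\begin{equation}\label{eq:C}
 c_j\,\hat\sigma(v)\le\hat\mu^\top v. \tag{C}
\end{equation}
This program has the same mixed-integer second-order cone form, and the same
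size, as $\PE$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:gauss}, with probability at least $1-2\beta NN_o$,
every plan feasible for $\PC$ is feasible for $\PE$ and safe. In particular, this
holds for every solution of $\PC$.
\end{thm}

\begin{proof}
At each time, each face of obstacle $j$ has $Q^*>c_j$ with probability at most
$2\beta/F_j$. Outside an event of probability at most
\[
 \sum_{t=1}^N\sum_{j=1}^{N_o}F_j\cdot\frac{2\beta}{F_j}=2\beta NN_o,
\]
all faces therefore have $Q^*\le c_j$. Then~\eqref{eq:identity} gives
$\mu^\top v-\kappa\sigma(v)\ge\hat\mu^\top v-c_j\hat\sigma(v)$ for every face and
every $v\neq0$. So~\eqref{eq:C} implies~\eqref{eq:E}, and~\eqref{eq:boole}
completes the proof.
\end{proof}

\begin{rem}[A closed form]\label{rem:closed}
The proof allows any upper bound in place of $c_j$, so the quantile need not be
computed. If
$\delta_j=\bigl(\sqrt n+\sqrt{2\ln(F_j/\beta)}\bigr)/\sqrt m$ is less than one,
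then
\[
 c_j\le\frac{\kappa+\delta_j}{1-\delta_j}.
\]
To see this, let $\xi\in\R^n$ and $G\in\R^{m\times n}$ have independent standard
normal entries. For $s>0$, each of the events $\|\xi\|>\sqrt n+s$ and
$\sqrt{\lambda_{\min}(G^\top G)}<\sqrt m-\sqrt n-s$ has probability at most
$e^{-s^2/2}$, by Gaussian concentration and~\cite[Theorem~II.13]{DS}
respectively. Now $\sqrt{N_s}\,g$ has the law of $\xi$, and $mS$ has that of
$G^\top G$. Thus $\|g\|\le\delta_j$ and $\sqrt{\lambda_{\min}(S)}\ge1-\delta_j$
hold together with probability at least $1-2\beta/F_j$, and~\eqref{eq:pivot}
gives the bound. None of our theorems relies on this remark.
\end{rem}

\subsection{Convergence to the exact moment problem}
We now let $N_s\to\infty$ with all other data fixed. The samples of each face
are the initial segments of one i.i.d.\ sequence.

\begin{assum}\label{ass:regular}
The sets $\{\bm u\in\bm{\mathcal U}:J(\bm u)\le a\}$, $a\in\R$, are compact.
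Moreover, $\PE$ has an optimal plan, with input $\bm u^*$, whose selected faces
all satisfy~\eqref{eq:E} strictly at some common input
$\bm u^\circ\in\bm{\mathcal U}$.
\end{assum}

\begin{thm}\label{thm:conv}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:regular}, the following holds
almost surely for each of $\PC$ and $\PR$. The program has a solution for all
large $N_s$, its optimal value tends to that of $\PE$, and every sequence of its
optimal inputs approaches the set of optimal inputs of $\PE$. In particular, the
sequence converges to $\bm u^*$ if that optimal input is unique.
\end{thm}

\begin{proof}
We follow the usual consistency argument for sampled
programs (cf.~\cite[Chapter~5]{SDR}). By the strong law of large numbers,
$g\to0$ and $S\to I_n$ for all faces, almost surely. Hence $Q^*\to\kappa$,
$g^\top S^{-1}g\to0$ and $S_{11}\to1$. The numbers $c_j$, $\tau^2$ and
$\chi^2_{m,p}/m$ are quantiles of these three variables at fixed levels in
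$(0,1)$, so $c_j\to\kappa$ and $r_1,r_2\to0$. Both sides of~\eqref{eq:C} and
of~\eqref{eq:R} thus converge to those of~\eqref{eq:E}, uniformly on bounded
sets.

For $\theta\in(0,1]$, the input $(1-\theta)\bm u^*+\theta\bm u^\circ$
satisfies~\eqref{eq:E} strictly on the faces in Assumption~\ref{ass:regular}, by
convexity. It is therefore feasible for the sampled program for all large $N_s$.
The case $\theta=1$ shows that optimal inputs eventually exist and lie in the
compact set $\{\bm u\in\bm{\mathcal U}:J(\bm u)\le J(\bm u^\circ)\}$. Letting
$\theta\to0$ shows that the upper limit of their costs is at most $J(\bm u^*)$.

Given a cluster point of optimal inputs, pass to a subsequence converging to it
on which the selected faces are constant. Uniform convergence makes the point
feasible for $\PE$. It costs at most $J(\bm u^*)$, so it is optimal. Compactness
and the continuity of $J$ give the claims.
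\end{proof}

\section{Guarantees for the Moments Robust Approach}\label{sec:orig}
Identity~\eqref{eq:identity} also applies to the unmodified program $\PR$. As
observed in~\cite{RAK}, $r_1\|v\|\ge\tau\hat\sigma(v)$. Hence~\eqref{eq:R} implies
\begin{equation}\label{eq:cR}
 \cR\,\hat\sigma(v)\le\hat\mu^\top v,\qquad\text{where }
 \cR=\kappa\sqrt{1+r_2}+\tau .
\end{equation}
Part~(a) below strengthens what the fixed-state argument of~\cite{LK} yields. It
needs no union bound over times or obstacles, by the intersection-union
principle of Berger~\cite{Ber}.

\begin{thm}\label{thm:orig}
Let Assumption~\ref{ass:gauss} hold, and put $F=\max_jF_j$.
\begin{enumerate}
\item[(a)] For each plan fixed before sampling, the implication ``if it is
feasible for $\PR$, then it is safe'' holds with probability at least $1-\beta$.
\item[(b)] If $\cR\ge\max_jc_j$, then with probability at least $1-2\beta NN_o$
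every plan feasible for $\PR$ is safe.
\item[(c)] There is $\beta_0=\beta_0(n,\kappa,F)>0$ such that, for each
$\beta<\beta_0$, we have $\cR>\max_jc_j$ for all $N_s$ above a threshold depending
only on $n$, $\kappa$, $F$ and $\beta$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We may assume that the plan is unsafe. By~\eqref{eq:boole}, a selected face
violates~\eqref{eq:E} at some $v=\tilde x_t$, and neither the face nor $v$ depends
on the samples. If~\eqref{eq:R} holds there, then~\eqref{eq:identity}
and~\eqref{eq:cR} give $Q(v)\ge\cR$. This requires
\[
 \frac{\sigma(v)}{\hat\sigma(v)}\ge\sqrt{1+r_2}
 \qquad\text{or}\qquad
 \frac{(\hat\mu-\mu)^\top v}{\hat\sigma(v)}\ge\tau .
\]
The first event has probability at most $\beta/2$, because
$m\hat\sigma(v)^2/\sigma(v)^2\sim\chi^2_m$ and $1+r_2\ge m/\chi^2_{m,\beta/2}$.
The second ratio has a symmetric law. By the Cauchy--Schwarz inequality its square
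is at most $g^\top S^{-1}g$, a continuous variable with $(1-\beta)$-quantile
$\tau^2$. So the second event also has probability at most $\beta/2$.

(b) By~\eqref{eq:cR}, condition~\eqref{eq:R} implies~\eqref{eq:C}. Apply
Theorem~\ref{thm:main}.

(c) Put $\Delta^2=\|g\|^2+\frac12\|S-I_n\|_{\mathrm F}^2$. By the central limit
theorem, the entries of $\sqrt{N_s}\,g$ and the upper triangular entries of
$\sqrt{N_s}(S-I_n)$ converge jointly in law to independent centered Gaussians.
The variances are $2$ on the diagonal of the matrix and $1$ otherwise. Thus
$N_s\Delta^2$ converges in law to $\chi^2_D$, where $D=n(n+3)/2$. As
$\Delta\to0$, uniformly over unit vectors $w$,
\[
 \frac{\kappa+g^\top w}{\sqrt{w^\top Sw}}
 =\kappa+g^\top w-\frac\kappa2\,w^\top(S-I_n)w+O(\Delta^2)
 \le\kappa+\sqrt{1+\kappa^2/2}\;\Delta+O(\Delta^2).
\]
Since $\sqrt{N_s}\,\Delta^2\to0$ in probability, \eqref{eq:pivot} yields
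\begin{equation}\label{eq:limC}
 \limsup_{N_s\to\infty}\sqrt{N_s}\,\bigl(\max_jc_j-\kappa\bigr)
 \le\sqrt{1+\kappa^2/2}\,\sqrt{\chi^2_{D,1-2\beta/F}} .
\end{equation}
The same limit theorem gives $N_s\tau^2\to\chi^2_{n,1-\beta}$ and
$N_sr_2^2\to2\chi^2_{1,1-\beta}$, so
\begin{equation}\label{eq:limR}
 \lim_{N_s\to\infty}\sqrt{N_s}\,(\cR-\kappa)
 =\frac{\kappa}{\sqrt2}\sqrt{\chi^2_{1,1-\beta}}+\sqrt{\chi^2_{n,1-\beta}} .
\end{equation}
As $\beta\to0$, each of the three quantiles in~\eqref{eq:limC}
and~\eqref{eq:limR} is asymptotic to $2\ln(1/\beta)$. Since
$\sqrt{1+\kappa^2/2}<1+\kappa/\sqrt2$, the right side of~\eqref{eq:limR} exceeds
that of~\eqref{eq:limC} for all small $\beta$.
\end{proof}

In the range of part~(c), the safety assertion of~\cite{LK} therefore holds as
printed. In that range every plan feasible for $\PR$ is also feasible for $\PC$,
so the recalibration does not increase the optimal cost.

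\begin{rem}\label{rem:slater}
Strict feasibility cannot be dropped from Theorem~\ref{thm:conv}. Take
$N=N_o=F_1=1$, and let $\bm{\mathcal U}$ be a single input at which~\eqref{eq:E}
holds with equality. This input solves $\PE$. Its feasibility for $\PR$ again
requires $Q(v)\ge\cR$, which has probability at most $\beta$ by the proof of
part~(a). For every $N_s$, the program $\PR$ thus has no solution with
probability at least $1-\beta$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We showed that an optimizer can defeat the guarantee of~\cite{LK} by its choice
of face or of state. Calibrating one multiplier against all directions and all
faces restored the stated confidence under the original Gaussian hypotheses,
with no concentration inequality in the proof. The same identity recovered the
guarantee for the original program for fixed plans, and for optimized plans at
small $\beta$ and large sample size. Convergence followed for both programs
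under compactness and strict feasibility.

\end{document}
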